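# The Size of Decision Functions for Structured Detection of DDoS Attackers: A Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how large a model has to be in order to choose a good blacklist from the candidates that a structured-prediction decoder proposes. We use the cost function of Dick and Scheffer, which is quadratic in the load of undetected attackers, and take the worst case over loads and label distributions of $m$ clients. When any labeling may be proposed, coming within a fixed factor $\alpha$ of the cheapest candidate takes $\Theta(m^2)$ bits for $1<\alpha<2$, but only $\Theta(m^{3/2}\log m)$ bits for $\alpha>2$. We extend these matching bounds to decoders of limited reach and to factors up to $m^{1/2-\varepsilon}$. The saving rests on a general result: on the nonnegative orthant, every completely positive quadratic form is within a factor $2+\varepsilon$ of a sparse-plus-low-rank form that takes $O(m^{3/2}\log m)$ bits to describe.

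## 1 Introduction

The clients that take part in a distributed denial-of-service (DDoS) attack act together, and the damage they do grows faster than their number. Dick and Scheffer [9] account for both facts. They label all clients of a web domain jointly, and they charge the *square* of the load that undetected attackers generate. A decoder proposes candidate labelings, and a decision function selects one of them.

In their experiments, 98.7% of the residual costs arise because the decision function selects the wrong candidate. They name two possible causes, the amount of training data and the model space, and find that the former dominates on their data. We turn to the latter. *How large does a model space have to be if, however the attackers are correlated, it is to contain a decision function that selects nearly the best candidate?*

Under costs that decompose over clients, the $m$ marginal attack probabilities would suffice. Under quadratic costs, the expected cost depends on all $\binom m2$ pairwise probabilities. One may suspect that nearly all of them are needed, because approximating a general positive semidefinite form to within a small constant error takes $\Omega(m^2)$ bits [3].

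We will see that this suspicion is correct for every fixed factor below two, and wrong for every fixed factor above two. The reason is that labels and loads are nonnegative. A nonnegative matrix splits into a part with sparse rows and a part that survives a projection to about $\sqrt m$ dimensions. Either part can be stored in about $m^{3/2}$ bits. Only their interaction is expensive to store, and ignoring it loses a factor of at most two.

The threshold also governs the price of a more powerful decoder. Suppose that the decoder can reach $2^k$ labelings, with $2\log m\le k\le m$. Below factor two, the worst-case model size grows in proportion to $k$ over this whole range. Above factor two, it stops growing at $k\approx\sqrt m\log m$.

Section 2 formalizes the question and states the main result. We derive upper bounds for arbitrary decoders in Section 3 and for decoders of limited reach in Section 4. Section 5 proves the lower bounds, and Section 6 considers detectors that compete with the Bayes-optimal blacklist. Section 7 reviews related work; Section 8 concludes.

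## 2 Problem Setting, Main Result

This section defines the costs, the task of the decision function, and the size of a model space. Logarithms are binary, $\|\cdot\|$ is the Euclidean or operator norm, and $\circ$ is the entrywise product.

Client $j\in[m]$ has *loads* $u_j,v_j\ge0$: its number of connections divided by 200, and its CPU seconds divided by 100. Let $z_j=1$ if the client is an attacker and $z_j=0$ otherwise. A labeling $s\in\{0,1\}^m$ admits client $j$ if $s_j=1$ and blacklists it otherwise; we identify $s$ with the set of admitted clients. The cost function of [9, Section 7.1] reads

$$c(z,s)=\sum_j(1+4u_j)(1-z_j)(1-s_j)+\Big(\sum_ju_jz_js_j\Big)^2+\Big(\sum_jv_jz_js_j\Big)^2 .$$

Let $p$ be the distribution of $z$ given the observed traffic, with marginals $p_j$, and let $F_p(w)=\mathbb E\langle z,w\rangle^2$. The expected cost is

$$C_p(s)=\sum_j(1+4u_j)(1-p_j)(1-s_j)+F_p(u\circ s)+F_p(v\circ s).\tag{1}$$

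The *reach* $\mathcal R\subseteq\{0,1\}^m$ of a decoder is the set of labelings that it can propose for the given clients under any policy. The decoder of [9] applies a constant number of rules for at most $T$ steps, and so $\log|\mathcal R|=O(T)$.

A decision function $f$ is *$\alpha$-accurate* for $p$ if, on every nonempty candidate set $Y\subseteq\mathcal R$, each maximizer of $f$ has expected cost at most $\alpha\min_YC_p$. Equivalently,

$$f(s)\ge f(s')\ \Longrightarrow\ C_p(s)\le\alpha\,C_p(s')\qquad\text{for all }s,s'\in\mathcal R.\tag{2}$$

Let $L(m,k,\alpha)$ be the least $L$ with the following property. For all loads and every reach of at most $2^k$ labelings, some set of at most $2^L$ decision functions contains an $\alpha$-accurate function for every $p$. Thus $L$ counts the bits of the model parameters; the form of the model is unrestricted.

**Theorem 1 (Size of the model space)** *Fix $0<\varepsilon<1/2$. Let $m$ be sufficiently large and $2\log m\le k\le m$. With constants that depend only on $\varepsilon$,*

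$$L(m,k,\alpha)=\begin{cases}\Theta(mk)&\text{if }1+\varepsilon\le\alpha\le2-\varepsilon,\\[2pt] \Theta\big(m\log m+\frac m\alpha\min\{k,\sqrt m\log m\}\big)&\text{if }2+\varepsilon\le\alpha\le m^{1/2-\varepsilon},\\[2pt] \Theta(m\log m)&\text{if }\alpha\ge\sqrt m.\end{cases}$$

*The upper bound of the second case holds for all $\alpha\ge2+\varepsilon$.*

From here on, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\varepsilon$ and on accuracy parameters $\eta,\rho$.

## 3 Decision Functions for Arbitrary Decoders

This section compresses $F_p$ for all nonnegative arguments at once.

### 3.1 Problem Setting for Sketching

Call a matrix $U$ with $m$ columns *normalized* if its entries are nonnegative and its columns $U_j$ have norm one. Then

$$\|x\|\le\|Ux\|\le\|x\|_1\qquad\text{for all }x\ge0.\tag{3}$$

We can write $F_p(w)=\|Ux\|^2$ with $x_j=\sqrt{p_j}\,w_j$ and the normalized matrix $U_{zj}=z_j\sqrt{p(z)/p_j}$. If $p_j=0$, any nonnegative unit vector serves as $U_j$. The same rescaling applies to every *completely positive* form, that is, to $\|Aw\|^2$ for any nonnegative matrix $A$.

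A *sketch of $U$ with factor $\alpha$ on $X\subseteq\mathbb R^m_+$* is a bit string from which a fixed procedure computes a function $G$ with $G(x)\le\|Ux\|^2\le\alpha G(x)$ for all $x\in X$.

### 3.2 Splitting the Matrix

We first balance the columns by symmetric matrix scaling [15], and then separate the large entries of each row from the small ones.

**Lemma 1 (Splitting)** *Every normalized $U$ is a sum $B+D$ of nonnegative matrices such that each row of $B$ has at most $\sqrt m$ nonzero entries and*

$$\sum_j\|D_j\|\,x_j\le m^{1/4}\|Ux\|\qquad\text{for all }x\ge0.$$

*Proof* By Equation 3, the function $\frac12\|Uw\|^2-\sum_j\ln w_j$ attains its minimum over $w>0$. Let $y=Uw$ at the minimizer. Stationarity gives $\langle U_j,y\rangle=1/w_j$, and hence $\|y\|^2=m$.

Assign entry $U_{ij}$ to $B$ if $U_{ij}w_j>y_i/\sqrt m$, and to $D$ otherwise. Since $\sum_jU_{ij}w_j=y_i$, at most $\sqrt m$ entries of row $i$ go to $B$. For the remaining entries,

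$$\|D_j\|^2\le\sum_iU_{ij}\frac{y_i}{\sqrt m\,w_j}=\frac1{\sqrt m\,w_j^2}.$$

Therefore $\sum_j\|D_j\|x_j\le m^{-1/4}\sum_jx_j/w_j=m^{-1/4}\langle Ux,y\rangle\le m^{1/4}\|Ux\|$. ∎

We round the column norms up to $\sigma_j=(\lfloor m\|D_j\|\rfloor+1)/m\le2$ and define

$$N(x)^2=\|x\|^2+m^{-1/2}\langle\sigma,x\rangle^2 .$$

For $x\ge0$, Lemma 1 gives $\langle\sigma,x\rangle\le m^{1/4}\|Ux\|+\|x\|_1/m\le2m^{1/4}\|Ux\|$, and so

$$N(x)^2\le5\|Ux\|^2.\tag{4}$$

Conversely, $\|Dx\|\le\langle\sigma,x\rangle$, and the Cauchy–Schwarz inequality in each row gives $\|Bx\|^2\le\sqrt m\|x\|^2$. Hence $\|Ux\|^2\le2\sqrt m\,N(x)^2$: a diagonal term plus a single squared sum already achieves factor $10\sqrt m$.

### 3.3 Compressing the Two Parts

We use three known results. For a bounded set $\mathcal T$, let $\gamma(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}|\langle g,t\rangle|$, where $g$ is a standard Gaussian vector. Let $C$ denote an absolute constant.

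- *Row selection* [7, Section 4]. If $\|A\|\le1$, $\|A\|_F^2\le n$, $n\ge1$ and $0<\delta<1/2$, then some diagonal $\Pi$ with at most $Cn/\delta^2$ nonzero entries satisfies $\|(\Pi A)^\top\Pi A-A^\top A\|\le\delta$.
- *Matrix deviation* [17, Theorem 9.1.1]. If $\Gamma$ has $r$ rows and independent standard Gaussian entries, then $\mathbb E\sup_{t\in\mathcal T}\big|\|\Gamma t\|-\sqrt r\|t\|\big|\le C\gamma(\mathcal T)$.
- *Chevet's inequality* [17, Theorem 8.7.1]. If $\Xi$ has $r$ rows and independent centered entries in $[-1,1]$, then $\mathbb E\sup_{t\in\mathcal T}\|\Xi t\|\le C\big(\gamma(\mathcal T)+\sqrt r\sup_{t\in\mathcal T}\|t\|\big)$.

*Unbiased rounding* replaces a real number by a random adjacent integer with the same expectation.

**Lemma 2 (Compression)** *Let $0<\eta<1/2$ and $1\le\lambda\le\sqrt m$. There are a matrix $\tilde B$ with $O(m^{3/2}/\lambda)$ nonzero entries and a matrix $\tilde D$ with $O(\sqrt m\log m/\lambda)$ rows such that, for all $x\ge0$,*

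$$\big|\|\tilde Bx\|-\|Bx\|\big|\le\eta\|Bx\|+\eta\sqrt\lambda\,N(x),\qquad\big|\|\tilde Dx\|-\|Dx\|\big|\le\eta\sqrt\lambda\,N(x).$$

*Together with $\sigma$, they can be described in $O(m^{3/2}\log m/\lambda)$ bits.*

*Proof* Apply row selection to $A=B(B^\top B+\lambda I)^{-1/2}$ with $n=m/\lambda$ and $\delta=\eta^2/4$. This is possible because $\|B\|_F^2\le m$. We obtain

$$\big|\|\Pi Bx\|^2-\|Bx\|^2\big|\le\tfrac{\eta^2}4\big(\|Bx\|^2+\lambda\|x\|^2\big).\tag{5}$$

Since $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, matrix $\Pi B$ satisfies the first claim with $\eta/2$ in place of $\eta$. It has $O(m/\lambda)$ nonzero rows and thus $\nu=O(m^{3/2}/\lambda)$ nonzero entries. Equation 5 for coordinate vectors bounds their magnitude by $2\sqrt\lambda$.

We form $\tilde B$ by deleting the zero rows and rounding the nonzero entries to multiples of $\eta/(2\nu)$. This adds an error of at most $\eta\|x\|/2$. Each nonzero entry and its position take $O(\log m)$ bits.

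For the second part, let $X=\{x\ge0:N(x)\le1\}$, $\mathcal T_1=DX$ and $\mathcal T_2=\{\sigma\circ x:x\in X\}$. Each $\mathcal T_i$ lies in $m^{1/4}$ times the convex hull of the origin and $m$ vectors of norm at most one. These are the vectors $D_j/\sigma_j$ and the coordinate vectors, respectively. Hence $\gamma(\mathcal T_i)=O(m^{1/4}\sqrt{\log m})$. Moreover, all elements of $\mathcal T_2$ have norm at most two.

For a new parameter $0<\delta<1$, let $\Gamma$ be Gaussian with $r=\lceil\delta^{-2}\sqrt m\log m/\lambda\rceil$ rows. Given $\Gamma$, let $Z_{ij}$ be independent unbiased roundings of $(\Gamma D)_{ij}/(\delta\sigma_j)$, with rounding errors $\Xi_{ij}$. Define

$$\tilde Dx=\frac\delta{\sqrt r}Z(\sigma\circ x)=\frac1{\sqrt r}\Gamma Dx+\frac\delta{\sqrt r}\Xi(\sigma\circ x).$$

Matrix deviation bounds the error of the first term. Chevet's inequality, applied conditionally on $\Gamma$, bounds the second. For an absolute constant $C'\ge1$,

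$$\mathbb E\sup_{x\in X}\big|\|\tilde Dx\|-\|Dx\|\big|\le C'\Big(m^{1/4}\sqrt{\tfrac{\log m}r}+\delta\Big)\le2C'\delta\sqrt\lambda .$$

Also, $\mathbb E|Z_{ij}|\le1+1/\delta$. Set $\delta=\eta/(6C')$. By Markov's inequality, some outcome has both a supremum of at most $\eta\sqrt\lambda$ and $\sum_{i,j}|Z_{ij}|=O(rm)$. The second claim follows by homogeneity. Matrix $Z$ takes $O(rm)$ bits in signed unary notation, and $\sigma$ takes $O(m\log m)$ bits. ∎

**Theorem 2 (Sketch on the orthant)** *For $\alpha\ge2+\varepsilon$, every normalized $U$ has a sketch with factor $\alpha$ on $\mathbb R^m_+$ that takes $O\big((1+\sqrt m/\alpha)\,m\log m\big)$ bits.*

*Proof* Fix $x\ge0$ and let $H^2=\|Bx\|^2+\|Dx\|^2$. The vectors $Bx$ and $Dx$ are nonnegative, and therefore

$$H^2\le\|Ux\|^2\le2H^2.\tag{6}$$

Let $\tilde H^2=\|\tilde Bx\|^2+\|\tilde Dx\|^2$. Lemma 2 gives $|\tilde H-H|\le\eta H+2\eta\sqrt\lambda N(x)$. We use the sparse-plus-low-rank form

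$$G_0(x)=\|\tilde Bx\|^2+\|\tilde Dx\|^2+\eta\lambda N(x)^2 .$$

By the Cauchy–Schwarz inequality,

$$(1-\eta)H\le\tilde H+2\sqrt\eta\cdot\sqrt{\eta\lambda}\,N(x)\le\sqrt{(1+4\eta)G_0(x)}.$$

By Equations 4 and 6,

$$\sqrt{G_0(x)}\le(1+\eta)H+3\sqrt{\eta\lambda}\,N(x)\le\sqrt\lambda\,(1+8\sqrt\eta)\|Ux\|.$$

A fixed multiple of $G_0$ thus has factor $2\lambda(1+4\eta)(1+8\sqrt\eta)^2/(1-\eta)^2$. For small $\eta$, this is at most $(2+\varepsilon)\lambda$. Choose $\lambda=\min\{\alpha/(2+\varepsilon),\sqrt m\}$. ∎

## 4 Decision Functions for Decoders of Limited Reach

This section constructs a sketch for a finite set of arguments. It then turns both sketches into decision functions.

### 4.1 Sketching on a Finite Set

**Theorem 3 (Sketch on a finite set)** *Let $\alpha\ge1+\varepsilon$ and $1\le k\le m$. On any $X\subset\mathbb R^m_+$ with $|X|\le2^{k+1}$, every normalized $U$ has a sketch with factor $\alpha$ that takes $O(m\log m+mk/\alpha)$ bits.*

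*Proof* Let $0<\eta<1/4$ and let $\lambda\in[1,m]$ be a power of two. Draw a standard Gaussian vector $g$, put $\zeta_j=\langle g,U_j\rangle$, and let $Z_j$ be conditionally independent unbiased roundings of $\zeta_j/\eta$.

Independently, draw pairwise independent bits $\xi_j$ with mean $1/\lambda$. A seed of $O(\log m)$ bits suffices: evaluate a random affine map over the field of order $2^{\lceil\log m\rceil}$ at $m$ distinct points, and test whether the first $\log\lambda$ bits vanish. Define

$$\ell(x)=\lambda\eta\sum_j\xi_jZ_jx_j .$$

Given $g$, the coefficients $\lambda\eta\xi_jZ_j$ are pairwise independent, with means $\zeta_j$ and variances at most $(\lambda-1)\zeta_j^2+\lambda\eta^2$. Let $\tau^2=(\lambda-1+\lambda\eta^2)/\eta$. As $\mathbb E\zeta_j^2=1$, Chebyshev's inequality gives

$$\Pr\big[\,|\ell(x)-\langle g,Ux\rangle|>\tau\|x\|\,\big]\le\eta .$$

Let $a_\pm$ be the $(\frac12\pm2\eta)$-quantiles of the absolute value of a standard Gaussian. Then $|\ell(x)|$ falls below $a_-\|Ux\|-\tau\|x\|$ with probability at most $\frac12-\eta$. It exceeds $a_+\|Ux\|+\tau\|x\|$ with at most the same probability.

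Let $\mu(x)$ be the median of $|\ell(x)|$ over $O(k/\eta^2)$ independent copies of $\ell$. By Hoeffding's inequality, a union bound and Equation 3, with probability at least $2/3$,

$$a_-\|Ux\|\le\mu(x)+\tau\|x\|\le(a_++2\tau)\|Ux\|\qquad\text{for all }x\in X.$$

Squaring and rescaling yields factor $\beta(\lambda)=(a_++2\tau)^2/a_-^2$. Since $\beta(1)\to1$ as $\eta\to0$, we can fix $\eta$ such that $\beta(1)\le1+\varepsilon$. Then $\beta(\lambda)=O(\lambda)$, and the largest admissible $\lambda$ with $\beta(\lambda)\le\alpha$ is $\Omega(\min\{\alpha,m\})$.

For each copy, we store the seed and, in signed unary notation, those $Z_j$ for which $\xi_j=1$. The expected total length is $O(k\log m+km/\lambda)$. By Markov's inequality, some outcome is both accurate and at most three times this long. ∎

### 4.2 From Sketches to Decisions

Marginals and loads may be arbitrarily small or large, and so we cannot afford to store them. However, a decision function only has to order the labelings. We can therefore shrink wide gaps between scales.

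**Lemma 3 (Reduction)** *Let $0<\eta<1/2$ and $1\le\beta\le m$. Suppose that every normalized $U$ has a sketch with factor $\beta$ and at most $b$ bits on every set of at most $2^{k+1}$ nonnegative vectors. Then $L(m,k,(1+\eta)^6\beta)\le b+O(m\log m)$.*

*Proof* Let $\theta\in\mathbb R^{3m}_+$ list the numbers $\sqrt{(1+4u_j)(1-p_j)}$, $u_j\sqrt{p_j}$ and $v_j\sqrt{p_j}$. Let $W=\operatorname{diag}(I,U,U)$, which is normalized, and $\bar s=(1-s,s,s)$. Equation 1 becomes

$$\sqrt{C_p(s)}=\kappa_\theta(s):=\|W(\theta\circ\bar s)\|.$$

Sort the positive entries of $\theta$. Cut the list into blocks wherever the ratio of consecutive entries exceeds $M=3m^2/\eta$. Multiply each block by a constant, such that the smallest entry of the list becomes one and the ratio across each cut becomes $M$. Call the result $\theta'$.

Round the positive entries of $\theta'$ up to powers of $1+\eta$ to obtain $\theta''$. They lie in $[1,2M^{3m}]$, and so each exponent takes $O(\log m)$ bits.

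We store $\theta''$ and a sketch on the at most $2^{k+1}$ vectors to which $U$ is applied in $\kappa_{\theta''}(s)$, $s\in\mathcal R$. Let $-f(s)$ be the resulting estimate of $\kappa_{\theta''}(s)^2$. Since $\kappa_\theta$ is monotone and homogeneous in $\theta$, the inequality $f(s)\ge f(s')$ implies

$$\kappa_{\theta'}(s)\le(1+\eta)\sqrt\beta\,\kappa_{\theta'}(s').\tag{7}$$

If $\kappa_\theta(s)=0$, there is nothing to show. Otherwise, both $\bar s$ and $\bar s'$ select a positive entry, and we compare the highest blocks from which they select one.

If these blocks differ, Equation 3 shows that the labeling with the higher block has a value at least $M/(3m)>2m$ times as large, under both $\theta$ and $\theta'$. By Equation 7, this labeling is $s'$. Hence $\kappa_\theta(s)\le\kappa_\theta(s')$.

If the blocks coincide, dropping all lower blocks decreases each of the four values by a factor of at most $1+3m/M\le1+\eta$. Afterwards, the ratio between $s$ and $s'$ is the same under $\theta$ and $\theta'$. Hence $\kappa_\theta(s)\le(1+\eta)^3\sqrt\beta\,\kappa_\theta(s')$, which gives Equation 2. ∎

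To obtain all upper bounds of Theorem 1, choose $\eta$ small and $\beta=\min\{m,\alpha/(1+\eta)^6\}$. Then apply Theorem 3, or for $\alpha\ge2+\varepsilon$ the better of Theorems 2 and 3, with $\varepsilon/2$ in place of $\varepsilon$. The resulting model space depends on neither the loads nor $\mathcal R$. The bounds therefore also hold when the decoder's rules are fitted to $p$.

## 5 Lower Bounds

This section completes the proof of Theorem 1.

### 5.1 Problem Setting for the Lower Bounds

We give every client one connection and the same CPU load, and put $\Lambda=u_j^2+v_j^2$. Then $0\le C_p(s)-\Lambda F_p(s)\le1.02\,m$. For any finite family of distributions, we can choose $\Lambda$ so large that an $\alpha$-accurate $f$ has to satisfy

$$F_p(s)>\alpha F_p(s')\ \Longrightarrow\ f(s)<f(s')\qquad\text{for all }s,s'\in\mathcal R.\tag{8}$$

First, let $\mathcal R$ consist of the $m$ singletons, and let $p_j=(2\alpha)^{-\pi(j)}$ for a permutation $\pi$. By Equation 8, $f$ determines $\pi$. Therefore, for every $\alpha\ge1$,

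$$L(m,k,\alpha)\ge\log m!=\Omega(m\log m).\tag{9}$$

This settles the third case of Theorem 1.

### 5.2 Factors Below Two

Let $n=\lfloor m/2\rfloor$, $\rho=\varepsilon/2$ and $t=\lfloor\rho n/6\rfloor$. A random $t$-subset of $[n]$ meets a fixed one in at least $i=\lceil\rho t\rceil$ elements with probability at most $\binom ti(t/n)^i\le(e/6)^i\le2^{-\rho t}$. Greedy selection thus yields at least $2^{\rho t}$ sets of size $t$ with pairwise intersections of at most $\rho t$. Let $\mathcal C$ consist of $\lfloor\min\{2^{\rho t},2^{k/2}\}\rfloor$ of them.

Each tuple $(E_1,\dots,E_n)\in\mathcal C^n$ defines a distribution as follows. Draw $i\in[n]$ uniformly; the attackers are client $i$ and all clients $n+j$ with $i\in E_j$. The reach consists of the $n|\mathcal C|\le2^k$ labelings $E\cup\{n+j\}$ with $E\in\mathcal C$ and $j\in[n]$. We have

$$F_p(E\cup\{n+j\})=\frac{2t+2|E\cap E_j|}n.\tag{10}$$

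This equals $4t/n$ for $E=E_j$ and is at most $2(1+\rho)t/n$ otherwise. Since $2/(1+\rho)>2-\varepsilon\ge\alpha$, Equation 8 makes $E_j$ the unique minimizer of $E\mapsto f(E\cup\{n+j\})$. Hence $f$ determines the tuple, and $L(m,k,\alpha)\ge n\log|\mathcal C|=\Omega(mk)$.

### 5.3 Factors Above Two

We now hide many overlapping botnets among clients that are individually indistinguishable. Let $q=\lfloor\sqrt m\rfloor$. A map $h:[d]\times[m]\to[q]$ defines $dq$ *botnets* $E_{ab}=\{j:h(a,j)=b\}$. Under the distribution $p_h$, the attackers form a uniformly drawn botnet. All marginals equal $1/q$, and

$$F_{p_h}(S)=\frac{Q_h(S)}{dq}\qquad\text{with}\quad Q_h(S)=\sum_{a,b}|S\cap E_{ab}|^2 .$$

Call $S$ *light* if $Q_h(S)\le5d|S|$. Call it *heavy* if it lies within one botnet, in which case $Q_h(S)\ge|S|^2$.

**Lemma 4 (Counting)** *Let $m$ be sufficiently large. Let $d,t$ be positive integers with $6d\le t\le\varepsilon\sqrt m/4$ and $t/d\le12m^{1/2-\varepsilon}$. Suppose that a set $\mathcal F$ contains, for every $h$, a function that scores all light $t$-sets strictly higher than all heavy $t$-sets. Then $\log|\mathcal F|\ge\frac\varepsilon4md\log m-1$.*

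*Proof* For $j\notin S$, let $w_j(S)=\sum_a|S\cap E_{a,h(a,j)}|$, so that

$$Q_h(S\cup\{j\})=Q_h(S)+d+2w_j(S).\tag{11}$$

The *containers* of $h$ are the sets $S\cup\{j\notin S:w_j(S)>2d\}$ for light $S$ with $|S|<t$. There are at most $m^t$ of them. Call $h$ *good* if each container has at most $m^{1-\varepsilon/2}$ elements.

We first show that at least half of all maps are good. Draw $h$ uniformly, fix $S$ with $|S|<t$, and condition on values of $h$ on $[d]\times S$ that make $S$ light. The variables $w_j(S)$, $j\notin S$, are then independent. Each is a sum of $d$ independent terms, with mean $d|S|/q\le d$ and variance at most $Q_h(S)/q\le5dt/q$. By Chebyshev's inequality,

$$\Pr[w_j(S)>2d]\le\frac{5t}{dq}\le120\,m^{-\varepsilon}.$$

This event occurs for $i=\lceil m^{1-\varepsilon/2}/2\rceil$ or more clients with probability at most $\binom mi(120m^{-\varepsilon})^i\le2^{-i}$. As $t\log m=o(i)$, a union bound over $S$ proves the claim.

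Next, every set $E$ that has no light $t$-subset lies in a container. To see this, take a largest light $S\subseteq E$ with $|S|\le t$; it exists because the empty set is light. Then $|S|<t$, and Equation 11 forces $w_j(S)>2d$ for all $j\in E\setminus S$. In particular, every good $h$ has a light $t$-set, because $[m]$ lies in none of its containers.

Now fix $f\in\mathcal F$, and let $\mathcal H$ be the set of good maps for which $f$ has the stated property. Assume that $\mathcal H$ is nonempty. For $h\in\mathcal H$, let $\psi(h)$ be the least score of a light $t$-set of $h$, and let $h_0$ maximize $\psi$. A heavy $t$-set of any $h\in\mathcal H$ scores less than $\psi(h)\le\psi(h_0)$, and so it is not light for $h_0$. Consequently, *every botnet of every $h\in\mathcal H$ lies in a container of $h_0$.*

For each $a$, there are at most $m^{tq}$ ways to choose containers for $E_{a1},\dots,E_{aq}$. Suppose that client $j$ lies in $c_j$ of the chosen containers. By the inequality of arithmetic and geometric means, at most $\prod_jc_j\le(q\,m^{-\varepsilon/2})^m$ maps $h(a,\cdot)$ are compatible with this choice. Since $tq\le\varepsilon m/4$,

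$$|\mathcal H|\le q^{md}\,m^{-\varepsilon md/4}.$$

The sets $\mathcal H$ for $f\in\mathcal F$ cover at least $q^{md}/2$ good maps, and the lemma follows. ∎

For the second case of Theorem 1, let $t=\lfloor\min\{k/\log m,\varepsilon\sqrt m/4\}\rfloor$ and $d=\lfloor t/(6\alpha)\rfloor$. If $d=0$, the claimed bound is $O(m\log m)$ and follows from Equation 9.

Otherwise, $6\alpha\le t/d\le12\alpha$. Let $\mathcal R$ consist of all $t$-sets, of which there are at most $2^k$. Since $t^2>5\alpha dt$, Equation 8 implies the hypothesis of Lemma 4. Hence

$$L(m,k,\alpha)=\Omega(md\log m)=\Omega\Big(\frac m\alpha\min\{k,\sqrt m\log m\}\Big).$$

This completes the proof of Theorem 1. ∎

By Lemma 3, these bounds carry over to sketches on the orthant. Theorem 2 is optimal up to a constant for $2+\varepsilon\le\alpha\le m^{1/2-\varepsilon}$, and every fixed factor below two requires $\Omega(m^2)$ bits.

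The bounds also persist if each candidate set has to contain the two constant labelings, as in [9, Section 7.3]. Add one client that is certainly legitimate and one that is certainly an attacker, both with very large loads. Extend each labeling used above by labeling these two correctly. Its cost is unchanged, whereas both constant labelings become too expensive to select.

## 6 Detection with Exhaustive Search

So far, the candidate sets have been chosen adversarially. This section shows that both orders of magnitude also arise when the detector may output any labeling but the traffic varies.

Let $p$ be a label distribution on a pool of $m$ addresses, with marginals in $\{0,1\}\cup[2^{-m},1-2^{-m}]$. In each time interval, an arbitrary subset $V$ connects with arbitrary loads, and its labels follow the restriction of $p$ to $V$. A *detector* maps $V$ and the loads to a labeling of $V$. It is *$\alpha$-optimal* for $p$ if its expected cost is always at most $\alpha$ times the minimum over all labelings of $V$. Let $L^*(m,\alpha)$ be the logarithm of the size of the smallest set that contains an $\alpha$-optimal detector for each such $p$.

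**Theorem 4 (Competing with the Bayes decision)** *For fixed $\alpha>2$, $L^*(m,\alpha)=\Theta(m^{3/2}\log m)$. For fixed $1\le\alpha<\sqrt2$, $L^*(m,\alpha)=\Omega(m^2)$. The constants depend on $\alpha$.*

*Proof* For the upper bound, store the sketch of Theorem 2 with a factor strictly between $2$ and $\alpha$. Also store each $p_j$ and $1-p_j$ to within a factor $1+\eta$, which takes $O(m\log m)$ bits. For small $\eta$, this determines Equation 1 to within factor $\alpha$ for all $V$, loads and labelings. The detector minimizes this estimate.

For the matching lower bound, use Section 5.3 with $\varepsilon=1/4$, $t=\lfloor\sqrt m/16\rfloor$, $d=\lfloor t/(82\alpha^2)\rfloor$, and equal loads with $\Lambda=q/(20\alpha)$. Score a $t$-set $V$ by one if the detector admits at least half of it, and by zero otherwise.

- If $V$ is light, admitting all of it costs at most $t/(4\alpha)$, while admitting less than half costs more than $t/4$. The score must be one.
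- If $V$ is heavy, blacklisting all of it costs at most $1.02\,t$, while admitting at least half costs at least $t^2/(80\alpha d)>1.02\,\alpha t$. The score must be zero.

Lemma 4 now gives $\Omega(m^{3/2}\log m)$.

For $\alpha<\sqrt2$, use Section 5.2 with $k=m$ and $\rho$ so small that $\alpha(1+\rho)<\sqrt2$. Let $V=E\cup\{n+j\}$. Choose $\Lambda=\Theta(1)$ such that $\phi=\Lambda t/n$ satisfies $\phi+1.02(1-t/n)=2\sqrt2\,\phi$.

Admitting a further client of $E$ adds at most $3\Lambda/n$ to the expected cost and saves $1.02(1-1/n)$. For large $m$, it is therefore best to admit all of $E$, whichever label client $n+j$ receives. Blacklisting $n+j$ then gives a total cost of $2\sqrt2\,\phi$. By Equation 10, admitting it gives $4\phi$ if $E=E_j$, and at most $2(1+\rho)\phi$ otherwise.

An $\alpha$-optimal detector thus blacklists $n+j$ exactly when $E=E_j$. It determines the tuple, and $L^*(m,\alpha)\ge n\log|\mathcal C|=\Omega(m^2)$. ∎

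## 7 Discussion and Related Work

The cost function and the decoder are due to Dick and Scheffer [9]. The separation of candidate generation from candidate selection follows *HC search* [10]. Whether a predictor needs *label dependence* is known to depend on the loss [8]. The convex calibration dimension [16] counts the real outputs that a consistent convex surrogate needs; Zhang [19] shows for the Jaccard loss that an additive tolerance reduces this number from exponential to polynomial. Our bounds concern a multiplicative tolerance, count bits, and apply to models of any form.

The closest technical work is on *sketching quadratic forms*. Andoni et al. [3] prove that general positive semidefinite forms need $\Omega(m^2)$ bits for a small constant error on all arguments, whereas graph Laplacians need a nearly linear number [5]. Subspace sketches extend the question to $\ell_p$ norms [14], including large approximation factors [18]. Succinct representations have also been studied for valuation functions [4], submodular hypergraphs [12] and intersection profiles [6]. We are not aware of an earlier subquadratic constant-factor sketch of completely positive forms on the orthant, or of the threshold at two.

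Several of our tools are borrowed. The scaling in Lemma 1 is classical [15]. The row selection of [7] extends that of [5], and applying it to a regularized matrix follows the idea of ridge leverage scores [1]. Random projection with random rounding appears in [2], and the median estimator in [11]. For constant $\alpha$, Theorem 3 is a routine combination of these two techniques; we need it with the dependence $1/\alpha$. The greedy step in Lemma 4 is a container argument in the manner of Kleitman and Winston [13].

Our results concern representation in the worst case. They do not bound the amount of training data, and the lower bounds of Theorem 1 use large CPU loads. Three cases remain open: the factor $\alpha=2$ itself, a logarithmic gap for $\alpha=m^{1/2-o(1)}$, and the range $\sqrt2\le\alpha\le2$ in the setting of Section 6.

## 8 Conclusion

We have determined, up to constants, the worst-case size of a decision function that selects a blacklist within a fixed factor $\alpha>1$, $\alpha\ne2$, of the cheapest candidate. For decoders that reach $2^k$ labelings, with $2\log m\le k\le m$, three conclusions follow. (a) Below factor two, the size is $\Theta(mk)$, and becomes quadratic for an unrestricted decoder. (b) Above factor two, $O(m^{3/2}\log m)$ bits suffice for every decoder. (c) This many bits are necessary for some decoders once $k$ is of order $\sqrt m\log m$, even when all clients have the same load and the same probability of being an attacker.
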